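# On Information Rents in Privacy Markets: Endogenous Evolution, Delayed Disclosure, and Surplus Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic privacy market of Zhang and Zhu, a buyer repeatedly chooses a differential privacy level for $n$ data owners. Their private preferences respond to that level, and they may leave. The buyer announces every level and pays information rents. We study what she pays when she may withhold the level. She commits to a mechanism and knows the transition kernel. The owners are risk neutral and independent, do not communicate, and learn about a withheld level only through their own preferences.

With $m\ge2$ preference values, $k$ privacy levels and at least three reporting dates, the buyer can generically approach the first-best cost and pay no rent if and only if $k\ge m$. A disclosure delay of one period then suffices. With compact intervals of preferences and levels, rents can be made arbitrarily small for every exponentially tilted kernel with distinct rows, and for a residual set of monotone kernels.

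When owners belong to permanent, ordered classes, the excess cost per owner stays bounded in the horizon $T$, for every buyer objective, exactly when no cheaper class can imitate a costlier one. Two privacy levels can suffice for this, whereas announcing the levels can cost order $T$.

These results allow payments of any sign and size. Under a stronger condition on a finite kernel, we obtain rents of $O(\log (2nT))$ per owner with nonnegative payments and no exit fee.

## 1 Introduction

Differential privacy gives a data market a unit of trade. The buyer chooses a privacy level $\epsilon$ and compensates each owner for the resulting loss. Only the owner knows how much he minds that loss, so the price of privacy includes an information rent.

Zhang and Zhu (2021) study this price when the same data are used repeatedly. An owner's preference has an instrumental component that responds to past exposure, and he may stop participating. They express the payments and rents in terms of the privacy allocation. They leave the buyer's optimization unsolved, and observe that it is unclear how the choice of privacy levels reduces the rent.

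Their model places past privacy levels in the public history. For an ordinary good this is unavoidable, since a customer sees what he receives. A data owner, however, does not see the noise in the buyer's computation. He sees only its consequences, such as unwanted offers, which change how much he cares about privacy. Disclosing $\epsilon$ is therefore a design choice.

If the buyer withholds $\epsilon$, the owner's next preference becomes a private signal of something she knows, and the law of this signal depends on his current preference. An owner who misreports must then reproduce another type's response to a level that he has not seen. This paper determines when he can do so and what follows for the buyer's optimal cost. The contributions, in the model of Section 4, are as follows.

1. For finitely many preferences and levels, rents can be eliminated for all loss functions exactly when no preference can be imitated by the others (Theorem 1).

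2. With at least three reporting dates, generic elimination holds exactly when there are at least as many privacy levels as preference values (Theorem 2). The positive half delays disclosure by one period. The negative half covers all mechanisms, including those that disclose nothing.

3. For compact intervals of preferences and levels, the optimal cost equals the first-best cost for exponentially tilted kernels with distinct rows, and for a residual set of monotone kernels (Theorem 3).

4. For permanent, ordered classes and the standard privacy loss, we give an exact dichotomy between bounded and linearly growing worst-case excess cost (Theorem 4).

5. Items 1–4 use unrestricted payments. Under a stronger separation condition, we construct a market with nonnegative payments, no exit fee and logarithmic rents (Theorem 5).

### Organization

Section 2 reviews related work and Section 3 gives background. Section 4 describes the market. Section 5 characterizes surplus extraction, Section 6 treats long horizons, and Section 7 concludes. Table 1 lists the notation. Proofs are in the appendices.

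## 2 Related Work

Ghosh and Roth (2015) introduced the procurement of differential privacy, and we use their loss function. Lin (2022) separates intrinsic from instrumental privacy preferences. Dwork, Kohli and Mulligan (2019) argue that deployed privacy levels should be published. Our results show that the timing of publication can decide who receives the surplus.

The standard account of dynamic information rents is due to Pavan, Segal and Toikka (2014); see also Eső and Szentes (2017). There, an agent observes the allocations that drive his type. Battaglini and Lamba (2019) show how often the first-order approach fails. Zhang and Conitzer (2021) prove hardness of long-horizon design in unstructured environments. Kruse and Strack (2015) implement stopping rules with posted prices. We use the team mechanism of Athey and Segal (2013) as a component.

Extracting surplus through bets on correlated information goes back to Crémer and McLean (1988), Riordan and Sappington (1988), and McAfee and Reny (1992). Gizatulina and Hellwig (2017) study its topological genericity. Liu (2018) and Noda (2019) exploit correlation between different agents' types across dates. Robert (1991) shows that limited liability can prevent extraction.

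The idea that a designer's own secret can supply the correlation is not ours. Rahman (2012) uses secret recommendations to test reports. The closest work is Krähmer (2020), whose principal extracts surplus by secretly randomizing over information structures that she designs; see also Zhu (2023).

Our buyer cannot design a signal. She has $k$ allocations and a given kernel, and the owner's signal is his payoff-relevant type. Theorem 1 is a separation argument of the kind used in this literature. The main new ingredients are the two-step test and the matching imitation strategy of Theorem 2, and the analytic argument of Theorem 3. The accounts in Theorem 5 are in the spirit of Mirrokni, Paes Leme, Tang and Zuo (2016).

## 3 Preliminaries

### 3.1 Differential Privacy

An algorithm $\mathcal A$ is $\epsilon$-differentially private (Dwork et al., 2006) if
$$\Pr[\mathcal A(D)\in S]\le e^{\epsilon}\Pr[\mathcal A(D')\in S]$$
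for all events $S$ and all databases $D,D'$ that differ in one record. An owner with preference $v$ bears the *standard loss*
$$\ell(v,\epsilon)=v(e^{\epsilon}-1).$$
This is an expected future harm. The owner does not observe it when the computation runs.

### 3.2 The One-Stage Market

Suppose that data are used once and every type must be willing to participate. An owner with preference $v$ can claim the highest preference $\bar v$ and gain at least $(\bar v-v)(e^\epsilon-1)$. Withholding $\epsilon$ does not help, because nothing that he reports depends on it. Any benefit of withholding must come from later reports.

## 4 Dynamic Data Privacy Market Model

### 4.1 Preference Dynamics

There are $n$ owners and dates $t=0,\dots,T$, with $T\ge1$. Preferences lie in $V\subset(0,\infty)$ and privacy levels in $E\subset(0,\infty)$. In the *finite model*, $|V|=m\ge2$ and $|E|=k$. In the *continuous model*, both sets are nondegenerate compact intervals.

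Initial preferences are drawn independently from a full-support prior $\pi$. In the finite model, $\pi_{\min}$ is its smallest mass. After a period at level $\epsilon$, a preference $v$ moves to $w$ with probability, or jointly continuous density, $f(w\mid v,\epsilon)$. Given the level, the owners move independently. The following assumptions of Zhang and Zhu are used only where stated.

**Assumption 1 (full support).** The kernel $f$ is strictly positive.

**Assumption 2 (monotonicity).** For each $\epsilon$, the law $f(\cdot\mid v,\epsilon)$ is nondecreasing in $v$ in first-order stochastic dominance.

### 4.2 Reporting, Stopping and Disclosure

Period $t$ has three steps.

1. Each owner still present observes $v_{i,t}$ and reports $r_{i,t}$.
2. If $t\ge1$, the buyer may release owners, and any owner may stop. Leaving is final. The remaining set is $N_t$, and $N_0$ contains everyone.
3. The buyer chooses a common level $\epsilon_t$, possibly at random. She loses $a_t(\epsilon_t,N_t)\in[0,L]$, and each $i\in N_t$ loses $\ell_t(v_{i,t},\epsilon_t)$.

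The functions $a_t$ and $\ell_t$ are continuous and otherwise arbitrary, unless the standard loss is specified. An owner is paid when he leaves or the market ends. He maximizes expected payment minus expected loss. Payments may be negative, except in Theorem 5.

The buyer knows the model and commits to a mechanism. An owner sees only his own preferences and the buyer's messages. A mechanism is *transparent* if it announces $\epsilon_t$ before the reports of date $t+1$. It has *one-period delay* if it announces $\epsilon_t$, at the latest, just after those reports.

Apart from disclosure, the model differs from that of Zhang and Zhu in three ways. The kernel is time-invariant and depends only on the last level. The buyer's loss may depend on who remains. A departing owner files a final report.

### 4.3 The Buyer's Mechanism Design Problem

A mechanism is *dynamically incentive compatible* (DIC) if reporting truthfully and staying until released is optimal for every owner and initial preference when the others do the same. Optimality is among all joint reporting and stopping strategies. By the revelation principle (Myerson, 1986), this restriction loses no Bayesian equilibrium outcome.

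Let $U_i(v)$ be the resulting payoff, or *rent*, of owner $i$ with initial preference $v$. The mechanism is *individually rational* (IR) if $U_i(v)\ge0$ for all $i,v$. We impose this type by type, since under an ex-ante constraint an entry fee would remove the expected rent.

Let $C^*$ be the infimum of the buyer's expected losses plus payments over DIC and IR mechanisms. Define the social cost
$$\mathrm{SC}=\mathbb E\sum_{t=0}^T\Big[a_t(\epsilon_t,N_t)+\sum_{i\in N_t}\ell_t(v_{i,t},\epsilon_t)\Big].$$
Its minimum over policies that observe all preferences is the first-best cost $\mathrm{FB}$. Backward induction gives an *efficient policy*, which is optimal from every state and has continuous value functions. Let $S_i(v)$ be its expected social cost given $v_{i,0}=v$.

The buyer's cost equals $\mathrm{SC}+\sum_i\mathbb E\,U_i$. Hence $C^*\ge\mathrm{FB}$.

**Proposition 1.** *Under Assumption 2 and the standard loss, every transparent DIC and IR mechanism satisfies*
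$$U_i(v)\ge(\max V-v)(e^{\min E}-1).$$

*Proof.* See Appendix A.

## 5 Characterization of Surplus Extraction

### 5.1 Trials and Tickets

A *trial* has a length $\tau\le T$ and a finite set $E_0\subseteq E$. In the finite model we take $E_0=E$. The levels $\epsilon_0,\dots,\epsilon_{\tau-1}$ are drawn independently and uniformly from $E_0$ and are withheld. Let $B(v)$ be an owner's expected loss over these periods, starting from $v$.

A *ticket* asks its holder for a message from a finite set at each date $1,\dots,\tau$. It pays a function $\varphi$ of the messages and levels. Its *value* $W_\varphi(v)$ is the largest expected payoff from $v_0=v$ when the date-$t$ message depends only on $v_0,\dots,v_t$. A *menu* is a finite set of tickets, and its value is the pointwise maximum of their values.

Put $\Gamma=(T+1)(L+2n\max_t\|\ell_t\|_\infty)$.

**Lemma 1.** *Fix a trial, $\eta\in(0,1)$, and menus with values $W_1,\dots,W_n$. There is a DIC mechanism with*
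$$U_i=W_i-(1-\eta)S_i-\eta B,\qquad \mathrm{SC}\le\mathrm{FB}+\eta\Gamma .$$

*Proof.* See Appendix B.

The mechanism runs the trial with probability $\eta$ and an efficient market otherwise. It remains to find which functions are values of menus.

### 5.2 Imitation

Consider the finite model. A *blind strategy* chooses $r_t$ from $v_0,\dots,v_t$ and private randomness.

**Definition 1.** A distribution $\mu$ on $V$ *imitates* $r\in V$ over $T$ periods if some blind strategy has the following property. For every fixed sequence of levels, when $v_0\sim\mu$, the reports $(r_1,\dots,r_T)$ have the law of the preference chain started at $r$. We call $r$ *imitable* if this holds for some $\mu$ with $\mu(r)=0$.

For $T=1$ this is garbling in the sense of Blackwell (1953), with the privacy level as the unknown state.

**Lemma 2.** *Suppose that $\mu$ imitates $r$ over $T$ periods. Let an owner with $v_0\sim\mu$ report $r$, follow the imitating strategy and stay until released, while the others are truthful and stay until released. In every mechanism, the joint law of reports, levels, releases and payments is the same as for a truthful owner with $v_0=r$.*

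*Proof.* See Appendix A.

**Theorem 1.** *In the finite model, fix $f$ and $T$. The following are equivalent.*

1. *No preference is imitable over $T$ periods.*
2. *For all $n,\pi,(a_t),(\ell_t)$ and every $\delta>0$, some DIC mechanism has $U_i\equiv0$ for all $i$ and costs at most $\mathrm{FB}+\delta$.*
3. *For all $n,\pi,(a_t),(\ell_t)$, we have $C^*=\mathrm{FB}$.*

*Proof.* See Appendix C.

### 5.3 The Number of Privacy Levels

Each transition has a *likelihood vector*
$$p_{v,w}=(f(w\mid v,\epsilon))_{\epsilon\in E}\in\mathbb R^k.$$
Kernels satisfying Assumption 1 form an open subset of an affine space. "Open" and "null" below refer to that space.

**Theorem 2.** *Let $V=\{x_1<\dots<x_m\}$ and $T\ge2$.*

*(a) If $k\ge m$, then statement 2 of Theorem 1 holds for every full-support kernel outside a closed null set. One-period delay suffices.*

*(b) If $k<m$, there is a nonempty open set of kernels, depending on $T$, that satisfy Assumptions 1 and 2 and have the following property. Under the standard loss, every DIC and IR mechanism leaves each owner an expected rent of at least*
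$$\pi_{\min}(x_m-x_{m-1})(e^{\min E}-1).$$

*Proof.* See Appendix D.

A direct use of Crémer–McLean bets would separate the $m^2$ beliefs about $\epsilon_0$ that an owner might hold at date 1. Part (a) uses two steps instead. Some likelihood vector is extreme, and this lets the buyer verify a claim to one particular preference $a$. She then identifies the initial preference from the way that the chance of reaching $a$ depends on the level. This second step involves only $m$ vectors.

The third reporting date is needed. Take $k=m$ and $T=1$, and write $F_v=(f(w\mid v,\epsilon))_{\epsilon,w}$. Suppose that $F_{x_1}$ is invertible and that $F_{x_m}$ is close to a positive matrix with equal rows. Then $F_{x_1}^{-1}F_{x_m}$ is stochastic, so $x_1$ imitates $x_m$. This occurs on an open set of kernels.

### 5.4 Continuous Preferences

A kernel is *exponentially tilted* if
$$f(w\mid v,\epsilon)=\frac{f_0(w\mid v)e^{\epsilon h(w)}}{Z_v(\epsilon)}.$$
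Here $f_0$ is a continuous positive transition density, $h$ is continuous and strictly monotone, and $Z_v$ normalizes. The kernel has *distinct rows* if $v\mapsto f_0(\cdot\mid v)$ is injective.

**Theorem 3.** *In the continuous model, $C^*=\mathrm{FB}$ for all $n$, priors and loss functions, provided that $f$ is either*

*(a) an exponentially tilted kernel with distinct rows; or*

*(b) a member of a certain dense $G_\delta$ subset of the continuous kernels satisfying Assumptions 1 and 2, in the uniform metric.*

*Proof.* See Appendix E.

Part (a) includes the Gaussian model $w=\gamma v+b\epsilon+\text{noise}$, with $\gamma b\ne0$, conditioned on $w\in V$. Compactness matters. On the whole real line, an owner imitates $r$ by reporting $v_t+\gamma^t(r-v_0)$. Theorem 3 gives no bound on the size of the payments.

## 6 Optimal Market Design over Long Horizons

Rents matter most when part of the preference is permanent. In this section we use the finite model and the standard loss. We partition $V$ into *classes* $V_1,\dots,V_J$ and assume that $f(w\mid v,\epsilon)>0$ exactly when $v$ and $w$ lie in the same class. The class represents a fixed intrinsic taste, and movement within it is instrumental. The case $J=1$ is Assumption 1.

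Let $\underline\ell>0$ and $\bar\ell$ be the smallest and largest one-period losses. Constants in $O(\cdot)$ depend only on $V$, $E$ and $f$.

### 6.1 Bounded or Linear Excess Cost

The classes are *ordered* if $\max V_i<\min V_j$ for $i<j$. Class $V_i$ *imitates* $V_j$ if, for every horizon, some distribution on $V_i$ imitates some preference in $V_j$.

**Theorem 4.** *Suppose that there are $J\ge2$ ordered classes.*

*(a) If no $V_i$ imitates a $V_j$ with $j>i$, then $C^*\le\mathrm{FB}+O(n)$ for all $n$, $T$, priors and buyer losses.*

*(b) Otherwise, take $n=1$ and $a_t=(\bar\ell+1)\mathbf 1\{N_t=\emptyset\}$. Then $C^*\ge\mathrm{FB}+c\,\pi_{\min}T$ for all $T$, where $c>0$ depends only on $V$ and $E$.*

*(c) For the market in (b), transparent DIC and IR mechanisms obey the same lower bound whether or not any class imitates another.*

*Proof.* See Appendix F.

Two privacy levels can suffice for any number of classes. Fix $e,e'\in E$ and measure the responsiveness of a class by
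$$R_j=\max_{v,w\in V_j}\frac{f(w\mid v,e')}{f(w\mid v,e)}.$$

**Corollary 1.** *If $R_1<\dots<R_J$, then case (a) of Theorem 4 holds.*

*Proof.* Let $(v,w)$ attain $R_j$. For a truthful owner in $V_j$, changing $\epsilon_1$ from $e$ to $e'$ multiplies the positive probability of $(r_1,r_2)=(v,w)$ by $R_j$. For a blind strategy in $V_i$, that probability is a nonnegative combination of transition probabilities within $V_i$ at level $\epsilon_1$. The coefficients do not depend on $\epsilon_1$, so the factor is at most $R_i$. ∎

Thus the excess cost is bounded whenever owners who value privacy more also respond more strongly to exposure.

### 6.2 Nonnegative Payments and Free Exit

The mechanisms above use large bets and penalize leaving a trial. A stronger condition allows us to dispense with negative payments and exit penalties.

**Assumption 3 (separation).** No likelihood vector of a feasible transition is a nonnegative combination of those of the other feasible transitions.

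**Theorem 5.** *Under Assumption 3, there is a DIC and IR mechanism with one-period delay, independent of the prior, with the following properties.*

1. *Each owner has an account whose balance is nonnegative after every history. He receives the whole balance when he leaves, whether he stops or is released. There are no other payments.*
2. *Every owner's rent is $O(\log(2nT))$.*
3. *The buyer's cost is at most $\mathrm{FB}+O\big((n+L)\log^2(2nT)\big)$.*

*If $k\ge m^2$ and every class has at least two elements, Assumption 3 holds outside a closed null set of the kernels with these classes.*

*Proof.* See Appendix G.

The buyer credits each owner with his reported loss and occasionally tests his report with a fair bet. As his balance grows, she tests less often and for larger stakes.

## 7 Conclusion

When privacy preferences respond to exposure, the rent in a privacy market depends on when the privacy level is disclosed. Under monotonicity and the standard loss, immediate disclosure guarantees the owners a rent. With finitely many preferences and at least as many levels, a delay of one period generically removes it. With permanent classes, delay can replace a linear excess cost by a polylogarithmic one, even when payments are nonnegative and exit is free.

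Two assumptions deserve further study. The buyer commits to the levels that she draws, although the owners cannot observe them. The owners also cannot pool their observations, which could reveal the common level. We do not know how much rent remains when either assumption is dropped.

**Table 1. Summary of notation**

| Symbol | Meaning |
|---|---|
| $V,\ E;\ m,\ k$ | preferences and privacy levels; their numbers |
| $f,\ p_{v,w}$ | kernel; likelihood vector of a transition |
| $N_t$ | owners whose data are used in period $t$ |
| $a_t,\ \ell_t$ | buyer's and owner's losses |
| $U_i,\ S_i$ | rent; first-best cost given owner $i$'s initial preference |
| $C^*,\ \mathrm{FB}$ | optimal cost; first-best cost |
| $W_\varphi,\ B$ | ticket value; expected loss in a trial |

## Appendix A. Proofs of Proposition 1 and Lemma 2

**Proposition 1.** Let an owner with preference $v$ report $r_0=\max V$. Suppose that $v_t\le r_t$. Assumption 2 gives a coupling of $f(\cdot\mid v_t,\epsilon_t)$ and $f(\cdot\mid r_t,\epsilon_t)$ whose first coordinate is at most its second. Knowing $\epsilon_t$, the owner draws $r_{t+1}$ from this coupling conditional on $v_{t+1}$.

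His reports evolve as those of a truthful owner starting at $\max V$, so he receives the same expected payment. His loss is never larger than the reported loss. At date 0 it is smaller by at least $(\max V-v)(e^{\min E}-1)$. DIC and IR give the claim. ∎

**Lemma 2.** Fix a history of reports, levels, releases and the other owners' preferences. Its probability is a product of two factors.

The first collects the buyer's choices and the other owners' transitions. It does not involve this owner's true preferences. The second sums his transition and reporting probabilities over his true paths. Since his strategy is blind, it equals the probability of his report string under the fixed level sequence of this history.

By Definition 1, the second factor is the same as for the truthful owner. Payments are generated from the history by the same rule in both cases. ∎

## Appendix B. Proof of Lemma 1

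After the date-0 reports, the buyer chooses one of two branches.

*Regular branch, with probability $1-\eta$.* She applies the efficient policy to the reports and to the owners actually present, and she announces each level. Owner $i$ receives the team payment
$$-\sum_t\Big[a_t(\epsilon_t,N_t)+\sum_{j\in N_t\setminus\{i\}}\ell_t(r_{j,t},\epsilon_t)\Big].$$
If he leaves early, the remaining terms are replaced by their conditional expectation, which does not involve his preference.

When the others are truthful and stay until released, his expected payoff is minus the expected social cost. Each of his strategies induces a feasible policy, so his payoff is at most $-S_i(v)$. Reporting truthfully and staying until released attains this bound.

*Trial branch, with probability $\eta$.* The buyer runs the trial and releases everyone after the date-$\tau$ reports. For each owner she selects the ticket and messages that would be optimal if his reports were true. She pays him $\varphi/\eta$. An owner who stops early receives a payment so negative that stopping is never optimal.

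Every reporting strategy induces a ticket choice and a message strategy, and it affects no level. His payoff is therefore at most $W_i(v)/\eta-B(v)$, with equality under truthful reporting.

Truthful behavior is optimal in each branch, which proves DIC and the formula for $U_i$. The social costs of the two branches differ by at most $\Gamma$. ∎

## Appendix C. Proof of Theorem 1

*1 implies 2.* Use a trial of length $T$. For an initial preference $v$ and a pure blind strategy $\chi$, let $Q_{v,\chi}$ be the joint law of the levels and the reports at dates $1,\dots,T$. Let $Q_r$ be the truthful law from $r$. Every level sequence has positive probability, so $r$ is imitable exactly when
$$Q_r\in\operatorname{conv}\{Q_{v,\chi}:v\ne r\}.$$
This set is a polytope. Strict separation gives a ticket $\varphi_r$ with
$$W_{\varphi_r}(r)>W_{\varphi_r}(v)\qquad\text{for all }v\ne r.\tag{1}$$

Let $u:V\to\mathbb R$. For large $M$, the ticket $u(r)+M(\varphi_r-W_{\varphi_r}(r))$ has value $u(r)$ at $r$ and at most $u(v)$ at every other $v$. The menu of these tickets has value exactly $u$. Apply Lemma 1 with $u=(1-\eta)S_i+\eta B$ and $\eta\Gamma\le\delta$.

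*2 implies 3.* This follows from $C^*\ge\mathrm{FB}$.

*3 implies 1.* Suppose that $\mu$ imitates $r$ and $\mu(r)=0$. Take $n=1$, $\ell_0(v,\epsilon)=\mathbf 1\{v=r\}$, and $\ell_t=0$ for $t\ge1$. By Lemma 2, DIC and IR imply
$$\sum_v\mu(v)U_1(v)\ge U_1(r)+1\ge1.$$
Hence $C^*\ge\mathrm{FB}+\pi_{\min}$. ∎

## Appendix D. Proof of Theorem 2

### Part (a)

Consider two conditions.

- (G1) The vectors $p_{v,w}$ and $p_{v',w'}$ are not proportional whenever $v\ne v'$.
- (G2) For each $w$, the $m$ vectors $(p_{v,w})_{v\in V}$ are linearly independent.

One likelihood vector in each row of the kernel can be chosen freely among small positive vectors, with the other entries completing the row. Since $k\ge m\ge2$, each of these finitely many requirements fails only within the zero set of a nonzero polynomial. Thus (G1) and (G2) hold outside a closed null set. Assume that they hold.

*Step 1: verifying one preference.* Normalize every likelihood vector to have coordinate sum one. Choose a vertex of the convex hull of the resulting points, and let it come from the transition $(a,b)$. By (G1), no transition from another origin gives the same point. Hence $p_{a,b}$ is outside the cone generated by $\{p_{v,w}:v\ne a\}$.

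By Farkas' lemma there is $g\in\mathbb R^k$ with
$$\langle g,p_{a,b}\rangle>0,\qquad \langle g,p_{v,w}\rangle\le0\quad\text{for all }v\ne a\text{ and all }w.$$
Scale $g$ so that $\sum_w\langle g,p_{a,w}\rangle^+=1$.

Use a trial of length two. Consider the option, exercised at date 2, to receive either $k\,g(\epsilon_1)$ or nothing. The level $\epsilon_1$ is uniform and independent of the past. For an owner with $v_1=v$, the option is therefore worth
$$\sum_w\langle g,p_{v,w}\rangle^+=\mathbf 1\{v=a\}.$$

*Step 2: identifying the initial preference.* By (G2), for each $r$ there is $g_r$ with $\langle g_r,p_{v,a}\rangle=\mathbf 1\{v=r\}$. Put $M=k\|g_r\|_\infty$.

The holder of ticket $\varphi_r$ either passes or makes a claim at date 1. Passing pays zero. A claim pays $k\,g_r(\epsilon_0)-M$ and confers $M$ units of the option from Step 1.

If $v_1\ne a$, the option is worthless and a claim has nonpositive value. If $v_1=a$, the options exactly offset the charge $M$ in expectation. Consequently
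$$W_{\varphi_r}(v)=\langle g_r,p_{v,a}\rangle^+=\mathbf 1\{v=r\}.$$

These tickets satisfy (1), so the construction in Appendix C applies. Their values do not change if $\epsilon_0$ is announced after the date-1 report and $\epsilon_1$ after the date-2 report. One-period delay therefore suffices. ∎

### Part (b)

Identify $x_j$ with $j$, and let $I=\{1,\dots,m-1\}$.

*Step 1: the open set.* Let $\mathbf e_v$ be the $v$th unit vector of $\mathbb R^k$ for $v\le k$, and zero for $v>k$. Put $c_v=3^{-v}/m$. Define a base kernel by
$$p_{v,u}=c_v(\mathbf 1+\mathbf e_v),\qquad p_{m,u}=q\mathbf 1\qquad(v,u\in I),$$
where $q>0$ is chosen below. All remaining probability goes to $m$.

For each $u\in I$, the vectors $p_{1,u},\dots,p_{k,u}$ form a basis in which $\mathbf 1$ has strictly positive coordinates. This uses $k\le m-1$. By continuity there are $\delta>0$, $\gamma\in(0,1]$ and a neighborhood of the rows indexed by $I$ with the following property. Whenever $\|b-\mathbf 1\|_\infty<\delta$ and $u\in I$,
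$$\sum_{v\in I}\alpha_{v,u}(b)\,p_{v,u}=\gamma b\quad\text{for some coefficients }\alpha_{v,u}(b)\in[0,1].\tag{2}$$
These choices do not depend on row $m$.

Put $\omega_t=(\gamma/2)^t/(m-1)$ and choose
$$0<q<\min\{\omega_T,\ c_{m-1},\ \delta/(m-1)\}.$$
The base kernel is positive. Since $c_v>2c_{v+1}$ and $c_{m-1}>q$, its cumulative probabilities below $m$ decrease strictly with the origin. Thus Assumptions 1 and 2 hold near it. Shrink the neighborhood so that (2) applies both to $b=p_{m,m}$ and to every $b=p_{m,u}/q$. Fix any kernel in this neighborhood.

*Step 2: the imitation.* Let $v_0$ be uniform on $I$. The owner reports $m$ and privately regards himself as *marked*. When a marked owner moves from $v\in I$ to $u\in I$ between dates $t$ and $t+1$, he acts as follows.

- With probability $\tfrac12\alpha_{v,u}(p_{m,m})$, he reports $m$ and stays marked.
- With probability $\frac{q}{\gamma\omega_t}\alpha_{v,u}(p_{m,u}/q)$, he reports $u$ and is truthful from then on.
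- Otherwise he drops the mark and reports $m$ forever.

A marked owner who moves to $m$ also drops the mark and reports $m$ forever. Since $q\le\omega_{t+1}$, each of the first two probabilities is at most $1/2$. The strategy is therefore well defined, and it is blind.

Fix a level sequence and put $\Lambda_t=\prod_{s<t}p_{m,m}(\epsilon_s)$. By (2) and induction, the owner is marked at date $t$ with $v_t=v$ with probability $\omega_t\Lambda_t$, for each $v\in I$. Hence his first report other than $m$ is $u$, at date $t+1$, with probability
$$\omega_t\Lambda_t\cdot\frac{q}{\gamma\omega_t}\cdot\frac{\gamma\,p_{m,u}(\epsilon_t)}{q}=\Lambda_t\,p_{m,u}(\epsilon_t).$$
This is the corresponding probability for a chain started at $m$. At that moment he really is at $u$, so his later truthful reports also have the right law. The all-$m$ string receives the remaining probability. Thus the uniform law on $I$ imitates $m$.

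*Step 3: the rent.* The imitator's true preference never exceeds his report. At date 0 it is lower by at least $x_m-x_{m-1}$. By Lemma 2, DIC and IR, the average of $U_i$ over $I$ is at least $(x_m-x_{m-1})(e^{\min E}-1)$. Some preference in $I$ earns at least this much, and all rents are nonnegative. ∎

## Appendix E. Proof of Theorem 3

It suffices to show that menu values are dense in $C(V)$. In that case we can choose $W_i$ with
$$0\le W_i-(1-\eta)S_i-\eta\Gamma\le\eta.$$
Since $|B|\le\Gamma$ for every trial, Lemma 1 gives $0\le U_i\le\eta(2\Gamma+1)$. Now let $\eta\to0$.

Let $\mathcal L\subset C(V^2)$ be the linear span of the functions $(v,w)\mapsto f(w\mid v,\epsilon)$, for $\epsilon\in E$. For a finite nonempty $G\subset\mathcal L$, put
$$W_G(v)=\int_V\max_{\psi\in G}\psi(v,w)\,dw.$$
This is the value of a ticket in a trial of length one. The message $\psi=\sum_\epsilon g(\epsilon)f(\cdot\mid\cdot,\epsilon)$ pays $|E_0|\,g(\epsilon_0)$, where $E_0$ is any finite set containing the levels used. Finitely many such tickets can therefore share one trial.

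Let $\mathcal S$ be the uniform closure of the functions $W_G$. It is a convex cone containing the constants. It also contains $W_G$ for every finite nonempty $G\subset\overline{\mathcal L}$.

### Part (a)

*Step 1: extending the range of levels.* The tilting formula defines $f(w\mid v,y)$ for every real $y$. Suppose that a finite signed measure $\nu$ on $V^2$ annihilates $\mathcal L$. Near each real $y$, the entire functions $Z_v$ have no zeros in a complex neighborhood that is independent of $v$. Hence $y\mapsto\int f(w\mid v,y)\,d\nu$ is real analytic.

This function vanishes on $E$, and therefore on $\mathbb R$. By the Hahn–Banach theorem, $f(\cdot\mid\cdot,y)\in\overline{\mathcal L}$ for all real $y$.

*Step 2: functions that belong to $\mathcal S$ with both signs.* For real $y,z,\alpha$, define
$$H(v)=\int_V f(w\mid v,y)^{1-\alpha}f(w\mid v,z)^{\alpha}\,dw
=\frac{Z_v((1-\alpha)y+\alpha z)}{Z_v(y)^{1-\alpha}Z_v(z)^\alpha}.$$
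The homogeneous function $(p,p')\mapsto p^{1-\alpha}p'^{\,\alpha}$ is convex for $\alpha<0$ and concave for $0<\alpha<1$. On compact subsets of $(0,\infty)^2$, a smooth convex homogeneous function is a uniform limit of finite maxima of its linear tangent functions. Therefore
$$H\in\mathcal S\ \text{ if }\alpha<0,\qquad -H\in\mathcal S\ \text{ if }0<\alpha<1.$$

Fix $s\ne0$, set $\alpha=s/z$, and let $z\to\pm\infty$. Since $f_0$ is bounded above and away from zero, $z^{-1}\log Z_v(z)$ tends to $\max h$ or $\min h$, uniformly in $v$. In both limits, $H$ converges uniformly to a positive constant times $Z_v(y+s)/Z_v(y)$. One limit has $\alpha<0$, and the other eventually has $0<\alpha<1$. Thus
$$v\mapsto\pm\frac{Z_v(y+s)}{Z_v(y)}\quad\text{belongs to }\mathcal S.$$
Because $Z_v(0)=1$, both $\pm Z_v(s)$ and $\pm1/Z_v(s)$ belong to $\mathcal S$ for all real $s$.

*Step 3: isolating one preference.* For $r\in V$ and positive weights $\beta_j$ that decrease fast enough,
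$$P_r(v)=\sum_{j\ge1}\beta_j\Big(2-\frac{Z_v(j)}{Z_r(j)}-\frac{Z_r(j)}{Z_v(j)}\Big)$$
belongs to $\mathcal S$. It is nonpositive, and it vanishes exactly when $Z_v(j)=Z_r(j)$ for all $j$. These numbers are the moments of the bounded variable $e^{h(w)}$, so they determine $f_0(\cdot\mid v)$. Since the rows are distinct, $P_r$ vanishes only at $r$.

Let $u\in C(V)$ and $\delta>0$. For large $M$, we have $u(r)+MP_r\le u+\delta/2$ everywhere. Approximating the left side gives a ticket whose value is below $u+\delta$ everywhere and above $u-\delta$ near $r$. Finitely many of these neighborhoods cover $V$. The corresponding menu has value within $\delta$ of $u$. ∎

### Part (b)

Rescale $V$ to $[0,1]$. The kernels in question form an open subset of the complete metric space of continuous, nonnegative, monotone kernels. They therefore form a Baire space.

For a rational polynomial $u$ and an integer $j\ge1$, let $\mathcal O_{u,j}$ be the set of kernels for which some $W_G$ satisfies $\|W_G-u\|_\infty<1/j$. This set is open, because the value of a fixed ticket is continuous in the kernel.

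To prove density, fix $f$. Choose a continuous map $\sigma:E\to E$ close to the identity and two levels $e_0\ne e_1$ with $\sigma(e_0)=\sigma(e_1)$. Choose a continuous $\xi:E\to[0,1]$ with $\xi(e_0)=0$ and $\xi(e_1)=1$. With $M>\|u\|_\infty$, put
$$\tilde f(w\mid v,\epsilon)=(1-\delta)f(w\mid v,\sigma(\epsilon))+\delta\Big[1+(2w-1)\Big(\frac v2+\delta'\xi(\epsilon)(u(v)+M)\Big)\Big].$$
For small $\delta'>0$, the coefficient of $2w-1$ increases with $v$ and lies in $[0,1)$. Hence $\tilde f$ is positive and monotone. For small $\delta>0$, it is close to $f$.

The function
$$\psi=\frac{4}{\delta\delta'}\big(\tilde f(\cdot\mid\cdot,e_1)-\tilde f(\cdot\mid\cdot,e_0)\big)$$
equals $4(2w-1)(u(v)+M)$. Thus $W_{\{0,\psi\}}=u+M$. Subtracting $M$ from the ticket shows that $\tilde f\in\mathcal O_{u,j}$.

The countable intersection of the sets $\mathcal O_{u,j}$ is the required dense $G_\delta$. ∎

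## Appendix F. Proof of Theorem 4

Let $p_*$ be the smallest positive transition probability.

*A comparison.* A planner facing preference $v$ can simulate an owner who starts at $v'$, and use the efficient decisions for the simulated owner. The social cost changes only through this owner's losses.

If $v$ and $v'$ share a class, the two chains can be coupled to merge with probability at least $p_*$ in each period. Therefore, at any date,
$$\text{changing one preference within its class changes the optimal remaining cost by at most }\bar\ell/p_*.\tag{3}$$
If $v$ lies in a cheaper class than $v'$, the true losses are always lower, so $S_i(v)\le S_i(v')$. For all $v,v'$, the same simulation gives $|S_i(v)-S_i(v')|\le(T+1)\bar\ell$. The function $B$ satisfies the same three comparisons.

**Part (a).** Failure of imitation persists when the horizon grows. Hence there is a length $b$ such that, for all $i<j$ and $r\in V_j$, no distribution on $V_i$ imitates $r$ over $b$ periods.

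Separation, as in Appendix C, gives a score $\phi_{i,r}$ on $b$ levels and $b$ reports. Its mean is $1$ under truthful reporting from $r$. Its mean is at most $-1$ under every blind strategy started in $V_i$.

Use a trial of $R$ blocks of length $b$. For each $r_0\in V_j$, define a test in which all reports must lie in $V_j$. For each $i<j$, add up the scores $\phi_{i,r}$ over the blocks, where $r$ is the report with which the block starts. The holder passes if all these sums are nonnegative.

Conditional on the past, each score has mean $1$ for a truthful holder who starts at $r_0$. For any holder in $V_i$ with $i<j$, the $i$th score has conditional mean at most $-1$, because the levels in each block are fresh. By the Azuma–Hoeffding inequality, $R=O(\log(T+1))$ blocks make both error probabilities at most $1/(T+1)$.

Fix an owner $o$, and put $u=(1-\eta)S_o+\eta B$ and $\bar u_j=\max_{V_j}u$. The numbers $\bar u_j$ are nondecreasing. The ticket for $r_0\in V_j$ pays $\bar u_j+\bar\ell$ on passing and $\bar u_1+\bar\ell$ otherwise.

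Consider a holder in $V_i$. His own ticket is worth at least $\bar u_i$. A ticket of class $j\le i$ is worth at most $\bar u_i+\bar\ell$. A ticket of class $j>i$ is worth at most $\bar u_1+2\bar\ell$. The menu therefore satisfies
$$u\le W\le u+(2+1/p_*)\bar\ell.$$
Lemma 1 with $\eta\to0$ proves (a) when $bR\le T$. Otherwise $T$ is bounded by a constant, and the constant ticket $\max u$ leaves a rent of at most $(T+1)\bar\ell=O(1)$.

**Parts (b) and (c).** Let $d$ be the smallest gap between classes, multiplied by $e^{\min E}-1$. In (b), choose a distribution on a cheaper class that imitates some $r$ in a costlier class over $T$ periods. Let $\theta$ be the expected number of periods in which a truthful owner starting at $r$ is used.

By Lemma 2, some cheaper preference earns a rent of at least $d\theta$. In (c), take any $r\in V_J$. The same bound holds, because an owner in $V_1$ can use the announced levels to simulate a chain from $r$.

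Keeping a released owner would reduce the social cost by at least one per period. Hence $\mathrm{SC}-\mathrm{FB}\ge\pi_{\min}(T+1-\theta)$. The buyer's excess cost is at least
$$\pi_{\min}(d\theta+T+1-\theta)\ge\pi_{\min}\min\{d,1\}(T+1).\qquad∎$$

## Appendix G. Proof of Theorem 5

*The bets.* Let $a$ be a feasible transition. By Assumption 3 and Farkas' lemma, some $y$ satisfies $\langle y,p_a\rangle>0$ and $\langle y,p_b\rangle\le0$ for all other feasible $b$. Subtract a positive multiple of $\mathbf 1$ and rescale. This gives vectors $g_a\in[-1,1]^k$ and a common $\kappa\in(0,1]$ with
$$\langle g_a,p_a\rangle=0,\qquad \langle g_a,p_b\rangle\le-\kappa\langle\mathbf 1,p_b\rangle\quad(b\ne a).\tag{4}$$
For an infeasible pair $a$, set $g_a=-\mathbf 1$. Define
$$K=\frac{\bar\ell}{\kappa},\qquad t_0=24\Big(\frac K{\underline\ell}\Big)^2\log(2nT),\qquad \eta_t=\frac{t_0}{t_0+t},\qquad s_t=\frac K{\eta_t}.$$

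*The mechanism.* Each account opens with balance $\underline\ell\,t_0$. Period $t$ proceeds as follows.

1. If $t\ge1$, the buyer collects the reports and then announces $\epsilon_{t-1}$. She credits each owner in $N_{t-1}$ with $\ell(r_{t-1},\epsilon_{t-1})$. If period $t-1$ was a test, she adds the bet $s_{t-1}\,g_{(r_{t-1},r_t)}(\epsilon_{t-1})$.
2. If $t=T$, or if some present owner's balance is below $s_t$, she releases everyone. Otherwise she follows the efficient release policy. Any owner may stop.
3. With probability $\eta_t$ the period is a test, and $\epsilon_t$ is uniform on $E$. Otherwise she uses the efficient level.

The opening balance exceeds $s_0$. Every owner in $N_t$ has a balance of at least $s_t$ and can lose at most $s_t$. Balances are therefore nonnegative after every history.

*Incentives.* Condition on everything up to step 3 of period $t$, and consider an owner in $N_t$. His next report can depend on a test level only through $v_{t+1}$. By (4), his expected bet is at most
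$$\frac{\eta_ts_t}{k}\sum_w\max_{r'}\langle g_{(r_t,r')},p_{v_t,w}\rangle\le-\bar\ell\,\mathbf 1\{r_t\ne v_t\}.$$
His reported loss exceeds his true loss by at most $\bar\ell\,\mathbf 1\{r_t\ne v_t\}$.

Each period therefore contributes at most zero to his expected payoff, and exactly zero under truthful reporting. This holds for every stopping rule. The mechanism is DIC and IR, with $U_i\equiv\underline\ell\,t_0$.

*Early closure is rare.* Under truthful reporting, an owner's bets are martingale differences. Let $X_t$ be their sum over the periods before $t$. The increments are bounded by $s_t$, and their conditional variances sum to at most
$$\sigma_t^2=K^2(t_0+t)^2/t_0.$$
Freedman's inequality (1975) states that
$$\Pr[X_t\le-x]\le\exp\!\Big(-\frac{x^2}{2\sigma_t^2+2s_tx/3}\Big).$$
Take $x=\underline\ell(t_0+t)/2$. Since $K\ge\underline\ell$, this probability is at most
$$\exp\big(-\underline\ell^2t_0/(12K^2)\big)=(2nT)^{-2}.$$
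Outside this event, a present owner's balance is at least $\underline\ell(t_0+t)/2\ge s_t$. By a union bound, the market closes before $T$ with probability at most $1/(4T)$.

*Cost.* By (3), replacing the efficient level in one period raises the Bellman cost by at most
$$D=L+n\bar\ell(1+1/p_*).$$
Summing the Bellman differences, the tests add at most $D\sum_{t=0}^T\eta_t\le Dt_0(1+\log(T+1))$. The release at date $T$ and early closure each add at most $L$ in expectation. The buyer's cost is therefore at most
$$\mathrm{FB}+n\underline\ell\,t_0+Dt_0\big(1+\log(T+1)\big)+2L,$$
which gives the stated bound.

*Genericity.* Omit one feasible transition from each row. The remaining likelihood vectors range over an open set, and together with $\mathbf 1$ they number at most $m^2\le k$. They and $\mathbf 1$ are therefore linearly independent outside a closed null set.

In that case, every linear relation among all the feasible likelihood vectors has coefficients that are constant along each row. A violation of Assumption 3 would give a relation with coefficient $-1$ on one transition and a nonnegative coefficient on another transition in the same row. This is impossible. ∎
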